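\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{{\indent\it Proof:\ }}{\hfill $\blacksquare$\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dn}{\downarrow}
\newcommand{\up}{\uparrow}
\newcommand{\lst}{\le_{\mathrm{st}}}

\begin{document}

\title{Timeliness of Information When Tasks Keep Their Size: Ordering Slow and Fast Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A status update that is transmitted and then processed has one size, which sets its service time at both stages. The usual tandem model draws the two service times independently from exponential laws. Its timeliness of information (ToI), the average age, is then unchanged when the transmission and computation rates are exchanged. We ask whether the exchange matters when each task keeps its size. We consider $K$ FIFO stages with fixed speeds and unlimited buffers, and i.i.d.\ task sizes that are independent of the generation times. For every size distribution and every generation process, we prove that arranging the stages from slowest to fastest gives a stochastically smaller age than the reverse arrangement. For two stages this determines the optimal order. For stable Poisson generation and sizes of finite variance, we prove two further results. First, reordering the stages changes ToI by a factor of at most $L^2$, where $L$ is the ratio of a task's total service time to its service time at the slowest stage. The factor is sharp over size distributions and generation rates whenever the slowest stage is unique. In particular, exchanging two nearly equal stages can change ToI by a factor close to four. Second, for every $K$, the slowest-first order is within a factor of nine of the best of all $K!$ orders. A three-stage example shows that it is not always exactly optimal.
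\end{abstract}

\section{Introduction}

In computation offloading, a sample is useful only after it has crossed a link and passed through a processor. A designer can spend resources on either stage. Some applications also allow a choice between processing before transmission and processing after it. Both decisions raise the question of where the slow stage should be.

Qin \emph{et al.}~\cite{qin} model the two stages as an M/M/1--M/M/1 tandem with generation rate $\lambda$, transmission rate $\mu_t$ and computation rate $\mu_c$. Their timeliness of information (ToI) is\footnote{The last denominator is misprinted in \cite[Proposition~1]{qin}. We give the form derived in the proof there.}
\begin{equation}\label{eq:qin}
\begin{split}
&\frac1\lambda+\frac1{\mu_t}+\frac1{\mu_c}
+\frac{\lambda^2}{\mu_t^2(\mu_t-\lambda)}+\frac{\lambda^2}{\mu_c^2(\mu_c-\lambda)}\\
&\qquad+\frac{\lambda^2}{\mu_t\mu_c(\mu_t+\mu_c-\lambda)} .
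\end{split}
\end{equation}
This expression is symmetric in $\mu_t$ and $\mu_c$, so it assigns no cost to the position of the slow stage.

Formula \eqref{eq:qin} treats the two service times of a task as independent. In the physical system described in \cite{qin}, however, the link rate and the processor speed are fixed, and service times vary because task sizes vary. A task of $D$ bits needs time $D/R$ on a link of rate $R$, and another fixed multiple of the \emph{same} $D$ on the processor. In this paper we keep that dependence. We ask whether the symmetry survives, which order is better if it does not, and how much the wrong order can cost.

\subsection{Related Works}

\emph{1) Age of Information in Tandem Queues:}
The average age of a single queue was introduced in \cite{kaul}. Transmit-then-compute tandems are analyzed in \cite{kuang,chiariotti,qin}, with service times that are independent across stages. The compute-then-transmit model of \cite{zou} ties together the \emph{mean} service times of the two stages, rather than the service times of an individual task.

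\emph{2) Order of Stages:}
For any arrival process, the order of the stages does not affect the law of the departures if all service times are constant \cite{friedman}, or if all are independent and exponential \cite{weber}. Tembe and Wolff \cite{tembe} found the stochastically optimal order when the service times of different stages have nonoverlapping ranges, and for two stages of which one is constant. This is the closest precedent for our first result. It does not cover stages of comparable speed that serve tasks of variable size, since a large task at the fast stage can then take longer than a small task at the slow stage.

\emph{3) Tasks That Keep Their Size:}
Redrawing the size at each stage is Kleinrock's independence assumption \cite{kleinrock}. Without it, Boxma \cite{boxma} solved the Poisson tandem with two \emph{equal} speeds, where no ordering question arises. Dependent and independent service times are compared in \cite{pinedowolff,wolff}. Avi-Itzhak and Levy \cite{avi} consider unequal speeds and show that the order of the stages strongly affects the worst-case \emph{buffer space} needed to avoid blocking. Flow shop theory \cite{smith,pinedo} uses the same service model, but chooses the order of a batch of \emph{tasks} that are all present at time zero. We use two deterministic facts of that kind, and credit them where they appear. To our knowledge, no earlier work gives a distribution-free comparison of delay or age between stage orders in this model, or the worst-case ratios below.

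\subsection{Contributions}

\begin{itemize}
\item We prove that the slowest-first line is stochastically fresher than its reverse, for any number of stages, any size distribution, and any generation process independent of the sizes (Proposition~\ref{prop:order}). The proof adapts Sch\"utzenberger's promotion map from algebraic combinatorics. In the Poisson setting of Sec.~\ref{sec:system}, the inequality for ToI is strict unless the sizes are constant or all speeds are equal.
\item In the Poisson setting, we show that two orders differ in ToI by a factor of at most $L^2$, and that this is sharp when the slowest stage is unique (Proposition~\ref{prop:price}). With $K$ stages, $L^2$ can be arbitrarily close to $K^2$.
\item In the same setting, we show that the slowest-first order loses a factor of at most nine against the best order, whatever the number of stages (Proposition~\ref{prop:near}).
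\end{itemize}

Sec.~\ref{sec:system} describes the system, and Sec.~\ref{sec:framework} expresses the age through batch completion times. Sec.~\ref{sec:order} compares a sorted line with its reverse. Sec.~\ref{sec:poisson} treats arbitrary orders. Sec.~\ref{sec:case} works out two examples, and Sec.~\ref{sec:conclusion} concludes.

\section{System Architecture}\label{sec:system}

Tasks pass through $K\ge2$ stages in series. Each stage is a nonpreemptive single-server FIFO queue with an unlimited buffer. Task $n$ is generated at time $r_n$, has size $D_n>0$, and leaves the last stage at time $C_n$. The sequence $(r_n)$ is nondecreasing and has finitely many terms in each bounded interval. It is indexed either by the positive integers, with the system initially empty, or by all integers. Throughout, the sizes are i.i.d.\ copies of a variable $D$ and are independent of the generation times.

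A task of size $x$ needs time $g_m(x)\ge0$ at stage $m$, where $g_m$ is nondecreasing. Our main case is \emph{proportional service},
\[
g_m(x)=a_mx,\qquad a_m>0 .
\]
We then identify the line with $a=(a_1,\dots,a_K)$ and put
\[
A=\sum_m a_m,\qquad a_{\max}=\max_m a_m,\qquad L=A/a_{\max}.
\]
The edge tier of \cite{qin} corresponds to $K=2$, $a_1\E[D]=1/\mu_t$ and $a_2\E[D]=1/\mu_c$.

A line is \emph{slowest-first} if $g_1\ge\dots\ge g_K$ pointwise. We mark it by $\dn$ and its reverse by $\up$. Proportional stages can always be sorted in this way. General $g_m$ allow fixed overheads and nonlinear computation costs.

The \emph{Poisson setting} means proportional service, stationary Poisson generation of rate $\lambda$, $\E[D^2]<\infty$, and $\rho=\lambda a_{\max}\E[D]<1$.

\section{Timeliness of Information Framework}\label{sec:framework}

The age at time $t$ is $\Delta(t)=t-\sup\{r_n:C_n\le t\}$, with $\sup\emptyset=-\infty$. In a stationary system, ToI and the process-related ToI of \cite{qin} are
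\[
\bar\Delta=\E[\Delta(0)],\qquad \bar V=\sigma^2\,\E[1-e^{-\kappa\Delta(0)}],
\]
where $\sigma,\kappa>0$ describe the monitored Gauss--Markov process.

\subsubsection{Batch Completion Times}
A \emph{word} $w=(w_1,\dots,w_k)$ lists task sizes with the \emph{newest first}. Let $f(w)$ be the time an empty line needs to clear this batch, serving $w_k$ first and $w_1$ last. Unrolling the FIFO recursion gives the standard formula
\begin{equation}\label{eq:f}
f(w)=\max_{K=m_0\ge m_1\ge\dots\ge m_k=1}\ \sum_{i=1}^k\ \sum_{m=m_i}^{m_{i-1}}g_m(w_i).
\end{equation}
We call $(m_i)$ a \emph{path}, and say that task $i$ \emph{covers} stages $m_i,\dots,m_{i-1}$. Consecutive tasks cover exactly one common stage. The same recursion gives
\begin{equation}\label{eq:C}
C_n=\sup_{k\ge1}\{r_{n-k+1}+f(D_n,D_{n-1},\dots,D_{n-k+1})\},
\end{equation}
where $k$ ranges over the tasks that exist. For a two-sided sequence, \eqref{eq:C} is the usual construction of the system started in the infinite past.

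By \eqref{eq:f}, $f$ is nondecreasing in each entry, and $f(u,v)\le f(u)+f(v)$ for concatenated words $u,v$. Reading paths backward gives the reversibility identity \cite{muth}
\begin{equation}\label{eq:rev}
f_\up(w_1,\dots,w_k)=f_\dn(w_k,\dots,w_1).
\end{equation}

\subsubsection{Age as a Completion Time}
Because tasks leave in order, we have the familiar equivalence
\begin{equation}\label{eq:age}
\Delta(t)\le z\iff C_n\le t\ \text{ for the first $n$ with } r_n\ge t-z .
\end{equation}
In the Poisson setting, we shift $t-z$ to the origin and relabel. The first task generated after time zero has generation time $X\sim\mathrm{Exp}(\lambda)$ and size $D_0$. The earlier tasks have generation times $-t_1>-t_2>\cdots$ and sizes $D_1,D_2,\dots$. The Poisson process $(t_k)$, the variable $X$ and the sizes are independent. By \eqref{eq:C} and \eqref{eq:age}, the stationary age of line $a$ has the law of
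\begin{equation}\label{eq:star}
\Delta_a=\max\Big\{X+AD_0,\ \sup_{k\ge1}\big[f_a(D_0,\dots,D_k)-t_k\big]\Big\}.
\end{equation}

\section{Timeliness of a Sorted Line and Its Reverse}\label{sec:order}

For a single batch, \eqref{eq:rev} shows that a line and its reverse have the same clearing time in distribution. But \eqref{eq:C} involves nested batches of all lengths at once, and their joint laws differ. The next result compares them.

\begin{proposition}\label{prop:order}
Let $g_1\ge\dots\ge g_K$. Conditionally on the generation times, for every $n$ and $t$,
\[
C_n^\dn\lst C_n^\up,\qquad \Delta^\dn(t)\lst\Delta^\up(t).
\]
In the Poisson setting, if $a_1>a_K$ and $D$ is not almost surely constant, then $\bar\Delta_\dn<\bar\Delta_\up$ and $\bar V_\dn<\bar V_\up$.
\end{proposition}

The proof has three steps. We write $f=f_\dn$ in this section.

\subsubsection{Exchanging Adjacent Tasks}
Call a set of words \emph{sortable} if, whenever it contains a word $w$ with $w_i>w_{i+1}$, it also contains the word with these two entries exchanged. Call it \emph{decreasing} if it is closed under lowering entries. The first lemma is the adjacent interchange argument for ordered flow shops \cite{smith,pinedo}.

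\begin{lemma}\label{lem:swap}
For all $k$ and $s$, the set $\{w\in(0,\infty)^k:f(w)\le s\}$ is sortable and decreasing.
\end{lemma}

\begin{proof}
It is decreasing because $f$ is monotone. For $x\le y$ and words $u,v$, we show that $f(u,x,y,v)\le f(u,y,x,v)$. Take a path for the first word in which $y$ covers stages $i,\dots,m$ and $x$ covers stages $m,\dots,l$. These two tasks contribute
\[
\sum_{j=i}^m g_j(y)+\sum_{j=m}^l g_j(x)\le\sum_{j=i}^l g_j(y)+g_i(x),
\]
since $g_j(x)\le g_j(y)$ and $g_m(x)\le g_i(x)$. The right side is their contribution in the second word when $x$ covers only stage $i$ and $y$ covers $i,\dots,l$. The rest of the path is unchanged.
\end{proof}

\subsubsection{Comparing Prefixes with Suffixes}
The next lemma is the key step. The bijection in its proof is Sch\"utzenberger's promotion, written as a product of adjacent toggles; see \cite{stanley}. Promotion is usually applied to the linear extensions of a poset. Here it acts on an arbitrary sortable set.

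\begin{lemma}\label{lem:promo}
Let $w=(w_1,\dots,w_N)$, $N\ge2$, be an exchangeable random word. For $1\le k\le N$, let $G_k\subset(0,\infty)^k$ be a sortable and decreasing Borel set. Then
\[
\begin{split}
&P\big((w_1,\dots,w_k)\in G_k\ \text{for all }k\big)\\
&\quad\ge P\big((w_{N-k+1},\dots,w_N)\in G_k\ \text{for all }k\big)+P(\Xi).
\end{split}
\]
Here $\Xi$ is the event that $(w_{N-k+1},\dots,w_N)\in G_k$ for all $k\ge2$, $(w_N,w_{N-1})\notin G_2$, $w_{N-1}\in G_1$, and $w_N\notin G_1$.
\end{lemma}

\begin{proof}
For $1\le m\le N$, let $E_m$ be the event that
\[
\begin{aligned}
(w_{N-k+1},\dots,w_N)&\in G_k &&\text{for } m\le k\le N,\\
(w_{N-m+1},\dots,w_{N-m+k})&\in G_k &&\text{for } 1\le k<m .
\end{aligned}
\]
Thus $E_1$ is the suffix event and $E_N$ is the prefix event. We first show that $P(E_{m-1})\le P(E_m)$.

Write $w=(u,v)$ with $v$ of length $m$. Condition on $u$ and on the multiset of entries of $v$. Then $v$ is uniform over the arrangements of that multiset. Let $F$ be the set of arrangements $v$ such that the suffix of $(u,v)$ of length $k$ lies in $G_k$ for every $k\ge m$. The set $F$ is sortable, and
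\[
\begin{aligned}
E_{m-1}&=\{v\in F:(v_2,\dots,v_{k+1})\in G_k\text{ for }k<m\},\\
E_{m}&=\{v\in F:(v_1,\dots,v_{k})\in G_k\text{ for }k<m\}.
\end{aligned}
\]
Let $\tau_i:F\to F$ exchange the entries in positions $i$ and $i+1$ if the result lies in $F$, and do nothing otherwise. Each $\tau_i$ is an involution. Hence $\partial=\tau_{m-1}\circ\dots\circ\tau_1$ is a bijection of $F$. We claim that
\begin{equation}\label{eq:dom}
(\partial v)_i\le v_{i+1},\qquad 1\le i<m .
\end{equation}
Just before $\tau_i$ acts, position $i+1$ still holds $v_{i+1}$, and position $i$ holds some value $x$. If the exchange is made, position $i$ receives $v_{i+1}$. If it is refused, then $x<v_{i+1}$, because $F$ is sortable. Later toggles do not touch position $i$. This proves \eqref{eq:dom}. Since each $G_k$ is decreasing, $\partial$ maps $E_{m-1}$ injectively into $E_m$.

Now take $m=2$. The elements of $F$ whose exchange also lies in $F$ contribute equally to $E_1$ and $E_2$ in total. Any other $v\in F$ has $v_1<v_2$, so $v_2\in G_1$ implies $v_1\in G_1$. Therefore $P(E_2)-P(E_1)$ is the probability that $v\in F$, $(v_2,v_1)\notin F$, $v_1\in G_1$ and $v_2\notin G_1$. This event contains $\Xi$.
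\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:order}}
Fix the generation times, $n$ and $t$. Let $G_k$ be the set of words of length $k$ with $f(w)\le t-r_{n-k+1}$. By \eqref{eq:C} and \eqref{eq:rev},
\[
\begin{aligned}
C_n^\dn\le t&\iff (D_n,\dots,D_{n-k+1})\in G_k\ \text{for all }k,\\
C_n^\up\le t&\iff (D_{n-k+1},\dots,D_n)\in G_k\ \text{for all }k.
\end{aligned}
\]
Restrict to $k\le N$. The first condition is the prefix event for $(D_n,\dots,D_{n-N+1})$. The second is the suffix event for the reversed word, which has the same law. Lemmas~\ref{lem:swap} and~\ref{lem:promo} give $P(C_n^\dn\le t)\ge P(C_n^\up\le t)$, on taking $N=n$ or letting $N\to\infty$. The case of a single task is trivial. The index in \eqref{eq:age} depends only on the generation times, so the comparison of ages follows. Strictness comes from the term $P(\Xi)$ and is proved in Appendix~\ref{app:strict}. \hfill$\blacksquare$

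\medskip
Two stages have only two orders, so we obtain a complete answer for the edge tier.

\begin{corollary}\label{cor:two}
For two proportional stages, placing the slower stage first stochastically minimizes the age at every time, and the system time and peak age of every task. In the Poisson setting with nonconstant sizes and $\mu_1<\mu_2$, the design $(\mu_t,\mu_c)=(\mu_1,\mu_2)$ has strictly smaller ToI and process-related ToI than $(\mu_t,\mu_c)=(\mu_2,\mu_1)$.
\end{corollary}

\begin{proof}
The system time is $C_n-r_n$ and the peak age is $C_n-r_{n-1}$. Apply Proposition~\ref{prop:order}.
\end{proof}

\medskip
Proposition~\ref{prop:order} also holds for the age of each device when several devices share the whole line, provided that the merged stream has i.i.d.\ sizes independent of the times and device labels. One applies \eqref{eq:age} to the tasks of that device. Zero-wait generation is not covered, since its generation times depend on the sizes.

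\section{Timeliness of Arbitrary Orders\\ under Poisson Generation}\label{sec:poisson}

We now work in the Poisson setting. By rescaling the sizes, we assume $a_{\max}=1$, so that $A=L$. Put $c=L-1$, $\gamma=1-\rho$, and
\[
S(t)=\sum_{k\ge1:\,t_k\le t}D_k,\qquad W=\sup_{t\ge0}[S(t)-t].
\]
Then $W$ is the stationary workload of the slowest stage operating alone. Its mean is $\bar W=\lambda\E[D^2]/(2\gamma)$. By \eqref{eq:star}, the ToI of that stage alone is
\begin{equation}\label{eq:zero}
\bar\Delta_0=\E[D]+\E[\max(X,W)]\ge\E[D]+\bar W .
\end{equation}

We use two standard facts. For every $\eta>0$,
\begin{align}
\E\Big[\sup_{t\ge0}\big(S(t)-(\rho+\eta)t\big)\Big]&=\gamma\bar W/\eta,\label{eq:pk}\\
\E\Big[\sup_{t\ge0}\big((\rho-\eta)t-S(t)\big)\Big]&\le\gamma\bar W/\eta.\label{eq:low}
\end{align}
The first is the Pollaczek--Khinchine formula. For the second, put $\theta=2\eta/(\lambda\E[D^2])$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ shows that $\exp\{\theta[(\rho-\eta)t-S(t)]\}$ is a supermartingale. The supremum therefore exceeds $y$ with probability at most $e^{-\theta y}$, and $1/\theta=\gamma\bar W/\eta$.

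We also need some deterministic facts. Call an index $j$ a \emph{record} of a word $w$ if $w_j\ge w_i$ for all $i<j$. Part (iii) below is the longest-first rule of \cite{smith}, with the roles of tasks and stages exchanged.

\begin{lemma}\label{lem:det}
Let $a$ be any proportional line, not necessarily normalized, and let $w$ have length $k$.
\begin{itemize}
\item[(i)] If $w_i$ is at most one of its neighbors in $w$, then deleting $w_i$ lowers $f_a(w)$ by at most $a_{\max}w_i$.
\item[(ii)] If $a_1=a_{\max}$ and $a'=(a_2,\dots,a_K)$, then
\[
f_a(w)=\max_{j\ \mathrm{record}}\Big[a_1\sum_{i=j}^kw_i+f_{a'}(w_1,\dots,w_j)\Big].
\]
\item[(iii)] If $k$ is a record of $w$, then $f_\dn(w)\le f_a(w)$, where $\dn$ is the slowest-first rearrangement of $a$.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:det}.
\end{proof}

\medskip
Let $B_a(w)=f_a(w)-\sum_iw_i$. Repeated use of (i) shows that, if $w_j$ is a largest entry of $w$, then
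\begin{equation}\label{eq:B1}
B_a(w)\le B_a(w_1,\dots,w_j)\le c\,w_j .
\end{equation}
Likewise, if $x$ is at least every entry of $w$, then
\begin{equation}\label{eq:B2}
B_a(w,x)\le B_a(w',x)\quad\text{for every prefix $w'$ of $w$}.
\end{equation}

\subsection{The Cost of the Wrong Order}

\begin{proposition}\label{prop:price}
In the Poisson setting, every order $a$ of the stages satisfies
\begin{equation}\label{eq:price}
\bar\Delta_0\le\bar\Delta_a\le\bar\Delta_0+(L-1)\E[D]+(L^2-1)\bar W\le L^2\bar\Delta_0 .
\end{equation}
Hence the ToI values of any two orders differ by a factor of at most $L^2$. If the slowest stage is unique, then
\[
\sup\ \bar\Delta_\up/\bar\Delta_\dn=L^2,
\]
where the speeds are fixed and the supremum is over all $\lambda$ and all laws of $D$ allowed in the Poisson setting.
\end{proposition}

\begin{proof}
\emph{1) The bounds.}
There is a path in which every task covers the slowest stage, so $f_a(w)\ge\sum_iw_i$. This gives the first inequality in \eqref{eq:price}.

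Let $J(t)=\max\{D_k:k\ge1,\ t_k\le t\}$, with $\max\emptyset=0$, and let
\[
W_c=\sup_{t\ge0}[S(t)+cJ(t)-t]\ge W .
\]
By \eqref{eq:star} and \eqref{eq:B1},
\begin{equation}\label{eq:upper}
\begin{split}
\Delta_a&\le LD_0+\max(X,W_c)\\
&\le LD_0+\max(X,W)+W_c-W .
\end{split}
\end{equation}
For $0<\varepsilon<\gamma$, we split the drift between $S$ and $J$:
\[
W_c\le\sup_{t\ge0}[S(t)-(1-\varepsilon)t]+\sum_{k\ge1}(cD_k-\varepsilon t_k)^+ .
\]
The sum has mean $\lambda c^2\E[D^2]/(2\varepsilon)$. With \eqref{eq:pk} and $\varepsilon=c\gamma/L$, we get
\[
\E[W_c]\le\gamma\bar W\Big(\frac1{\gamma-\varepsilon}+\frac{c^2}{\varepsilon}\Big)=L^2\bar W .
\]
Taking means in \eqref{eq:upper} gives the second inequality in \eqref{eq:price}. The third follows from \eqref{eq:zero}.

\emph{2) A two-size workload.}
Let $b<1$ be the second largest coefficient, and fix $q\in(0,1)$. Generate large tasks of size $1$ at rate $\nu$, and small tasks of size $\delta=\nu^2$ at rate $q/\delta$. We let $\nu\to0$. Then $1/\lambda$ and $\E[D]$ are $O(\nu^2)$, and
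\[
\bar W=\frac{\nu+q\delta}{2(1-q-\nu)}=\frac{\nu}{2(1-q)}+O(\nu^2).
\]

\emph{3) Slowest stage last.}
Let $-T$ be the generation time of the last large task before time zero. Then $T\sim\mathrm{Exp}(\nu)$ is independent of the stream of small tasks. Consider the path in which this task covers all stages and each newer task covers only the last stage. It shows that $\Delta_\up\ge(L+S'(T)-T)^+$, where $S'$ counts only small tasks. Jensen's inequality, conditionally on $T$, gives
\begin{equation}\label{eq:lb}
\bar\Delta_\up\ge\E\big[(L-(1-q)T)^+\big]=\frac{\nu L^2}{2(1-q)}+O(\nu^2).
\end{equation}

\emph{4) Slowest stage first.}
Let $a'$ consist of the other stages. For a record $j$, Lemma~\ref{lem:det}(i) gives $f_{a'}(w_1,\dots,w_j)\le cw_j+b\sum_{i<j}w_i$. By Lemma~\ref{lem:det}(ii) and \eqref{eq:star}, it follows that $\Delta_\dn\le D_0+\max(X,W)+Z$, where
\[
Z=\sup_{j\ge0}\Big[cD_j-(1-b)\sum_{0\le i<j}D_i\Big].
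\]
Every size is at least $\delta$, and a task is large with probability at most $\nu\delta/q$. Therefore
\[
\begin{split}
\E[Z]&\le c\delta+\frac{\nu\delta}{q}\sum_{j\ge0}\big(c-(1-b)\delta j\big)^+\\
&\le\frac{\nu c^2}{2q(1-b)}+O(\nu^2).
\end{split}
\]
Since $\bar\Delta_\dn\le\E[D]+1/\lambda+\bar W+\E[Z]$, we obtain from \eqref{eq:lb}
\[
\liminf_{\nu\to0}\frac{\bar\Delta_\up}{\bar\Delta_\dn}\ge\frac{L^2}{1+\dfrac{(1-q)c^2}{q(1-b)}} .
\]
Letting $q\to1$ completes the proof.
\end{proof}

\begin{corollary}
For two stages with fixed rates $\mu_1<\mu_2$, the supremum in the Poisson setting of the ratio between the ToI of the wrong order and that of the right order is $(1+\mu_1/\mu_2)^2$.
\end{corollary}

\medskip
This factor tends to four as the rates approach each other, although the two orders coincide when the rates are equal. The construction shows why. A large task creates a backlog of small tasks. If the slowest stage is last, the whole extra delay waits in front of that stage and drains at rate $1-q$. If the slowest stage is first, the extra delay downstream drains at a rate of at least $1-bq$, which stays away from zero as $q\to1$. The extreme ratio is approached here with highly variable sizes and a load close to one.

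\subsection{Near-Optimality of the Slowest-First Order}

For $K\ge3$, Proposition~\ref{prop:order} does not compare the sorted line with unsorted ones. We now show that sorting avoids the growth in $L$ found above.

\begin{proposition}\label{prop:near}
In the Poisson setting, every order $a$ of the stages satisfies
\[
\sqrt{\bar\Delta_\dn}\le\sqrt{\bar\Delta_a}+2\sqrt{\bar W}.
\]
In particular, $\bar\Delta_\dn\le9\min_a\bar\Delta_a$ for every $K$.
\end{proposition}

We compare both lines with the auxiliary variable
\[
H(\varepsilon)=\max\Big\{X+cD_0,\ \sup_{k\ge1}\big[B_\dn(D_0,\dots,D_k)-\varepsilon t_k\big]\Big\}
\]
for $\varepsilon>0$. By \eqref{eq:B1}, $H(\varepsilon)$ is unchanged if the supremum is restricted to the records $k\ge1$ of the sequence $D_0,D_1,\dots$.

\begin{lemma}\label{lem:scale}
If $0<\varepsilon\le\varepsilon'$, then $\varepsilon\,\E[H(\varepsilon)]\le\varepsilon'\,\E[H(\varepsilon')]$.
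\end{lemma}

\begin{proof}
Put $s=\varepsilon'/\varepsilon\ge1$ and fix $y\ge0$. It suffices to show that
\begin{equation}\label{eq:tail}
P(H(\varepsilon)>y)\le s\,P(H(\varepsilon')>y).
\end{equation}
Condition on $(X,D_0)$. If $X+cD_0>y$, both probabilities equal one, so assume $X+cD_0\le y$.

Let $w(t)$ be the word consisting of $D_0$ followed by the $D_k$ with $t_k<t$. Call a pair $(t,x)$ \emph{$\varepsilon$-critical} if $x$ is at least every entry of $w(t)$ and
\[
B_\dn(w(t),x)-\varepsilon t>y .
\]
Let $T_\varepsilon$ be the first $t_k$ for which $(t_k,D_k)$ is $\varepsilon$-critical, or $\infty$ if there is none. Then $H(\varepsilon)>y$ exactly when $T_\varepsilon<\infty$. Clearly $T_\varepsilon\le T_{\varepsilon'}$.

Let $h_\varepsilon(t)$ be $\lambda$ times the mass that the law of $D$ gives to $\{x:(t,x)\text{ is $\varepsilon$-critical}\}$. This process is predictable for the marked Poisson process $(t_k,D_k)$. The compensation formula gives
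\[
P(T_\varepsilon<\infty)=\E\int_0^{T_\varepsilon}h_\varepsilon(t)\,dt ,
\]
and the same holds for $\varepsilon'$.

The word $w(t/s)$ is a prefix of $w(t)$, and $\varepsilon'(t/s)=\varepsilon t$. By \eqref{eq:B2}, if $(t,x)$ is $\varepsilon$-critical, then $(t/s,x)$ is $\varepsilon'$-critical. Thus $h_\varepsilon(t)\le h_{\varepsilon'}(t/s)$ on every sample path, and
\[
\begin{split}
P(T_\varepsilon<\infty)&\le\E\int_0^{T_{\varepsilon'}}h_{\varepsilon'}(t/s)\,dt\\
&=s\,\E\int_0^{T_{\varepsilon'}/s}h_{\varepsilon'}(t)\,dt\le s\,P(T_{\varepsilon'}<\infty).
\end{split}
\]
This proves \eqref{eq:tail}.
\end{proof}

\medskip
\emph{Proof of Proposition~\ref{prop:near}:}
Let $0<\alpha<1$ and $\beta>0$. We have
\[
f_\dn(D_0,\dots,D_k)=D_0+S(t_k)+B_\dn(D_0,\dots,D_k).
\]
Splitting the drift in \eqref{eq:star} gives
\begin{equation}\label{eq:n1}
\Delta_\dn\le D_0+H(\alpha\gamma)+\sup_{t\ge0}[S(t)-(1-\alpha\gamma)t].
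\end{equation}
For the order $a$, keep only the records $k$ in \eqref{eq:star}. At these indices, $f_a\ge f_\dn$ by Lemma~\ref{lem:det}(iii). Since $1=(1+\beta)\gamma+(\rho-\beta\gamma)$, we get
\begin{equation}\label{eq:n2}
\Delta_a\ge D_0+H((1+\beta)\gamma)-\sup_{t\ge0}[(\rho-\beta\gamma)t-S(t)].
\end{equation}
Put $u=\bar\Delta_a-\E[D]$, which is positive and finite by \eqref{eq:price}. By \eqref{eq:n2} and \eqref{eq:low},
\[
\E[H((1+\beta)\gamma)]\le u+\bar W/\beta .
\]
Combining this with \eqref{eq:n1}, \eqref{eq:pk} and Lemma~\ref{lem:scale} yields
\[
\bar\Delta_\dn-\E[D]\le\frac{\bar W}{1-\alpha}+\frac{1+\beta}{\alpha}\Big(u+\frac{\bar W}{\beta}\Big).
\]
Choose $\beta=\sqrt{\bar W/u}$ and $\alpha=(1+\beta)/(1+2\beta)$. The right side becomes $(\sqrt u+2\sqrt{\bar W})^2$. Hence
\[
\bar\Delta_\dn\le\bar\Delta_a+4\sqrt{u\bar W}+4\bar W\le\Big(\sqrt{\bar\Delta_a}+2\sqrt{\bar W}\Big)^2 .
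\]
The factor nine follows from $\bar W\le\bar\Delta_0\le\bar\Delta_a$. \hfill$\blacksquare$

\medskip
Since $\bar\Delta_a\ge L\,\E[D]$, the ratio $\bar\Delta_\dn/\min_a\bar\Delta_a$ is also at most $\big(1+2\sqrt{\bar W/(L\,\E[D])}\big)^2$. It therefore tends to one as $L\to\infty$ with $\lambda$, the law of $D$ and the slowest speed fixed.

\section{An Illustrative Case Study}\label{sec:case}

We compute two examples in light traffic. The coefficients are no longer normalized.

\begin{lemma}\label{lem:light}
In the Poisson setting, suppose that $\E[e^{\theta D}]<\infty$ for some $\theta>0$. Let $Y=f_a(D_0,D_1)-AD_0$. As $\lambda\to0$,
\[
\bar\Delta_a=\frac1\lambda+A\,\E[D]+\frac{\lambda^2}{6}\E[Y^3]+O(\lambda^3).
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:light}.
\end{proof}

\subsection{Two Stages with Exponential Sizes}

Let $D$ be exponential with mean one. Each service time then has the same marginal law as in \cite{qin}. Here
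\[
Y=a_1D_1+(a_2D_1-a_1D_0)^+ .
\]
With probability $a_1/A$ we have $a_2D_1<a_1D_0$, and $Y$ is then exponential with mean $a_1^2/A$. Otherwise, by memorylessness, $Y$ is the sum of two independent exponential variables with means $a_1^2/A$ and $A$. The coefficient of $\lambda^2$ is therefore
\[
\frac{\E[Y^3]}6=\frac{a_1^6}{A^3}+\frac{a_1^4a_2}{A^2}+a_1^2a_2+a_2A^2 .
\]
The corresponding coefficient in \eqref{eq:qin} is $a_1^3+a_2^3+a_1^2a_2^2/A$, and the terms of lower order agree. For mean service times $2$ and $1$, the coefficients are as follows.

\begin{center}
\begin{tabular}{lcc}
\hline
 & slow stage first & slow stage last\\
\hline
independent service times & $279/27$ & $279/27$\\
tasks keep their size & $463/27$ & $547/27$\\
\hline
\end{tabular}
\end{center}

\noindent
In this example, \eqref{eq:qin} understates the congestion term and misses its dependence on the order.

\subsection{Three Stages}

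Let $D$ equal $1$ or $2$ with equal probability. The table lists $Y$ for the sorted line and for a line with the slow stage in the middle.

\begin{center}
\begin{tabular}{lcccc}
\hline
$(D_0,D_1)$ & $(1,1)$ & $(1,2)$ & $(2,1)$ & $(2,2)$\\
\hline
$a=(2,1,1)$ & $2$ & $5$ & $2$ & $4$\\
$a=(1,2,1)$ & $2$ & $5$ & $1$ & $4$\\
\hline
\end{tabular}
\end{center}

\noindent
Lemma~\ref{lem:light} gives
\[
\bar\Delta_{(2,1,1)}-\bar\Delta_{(1,2,1)}=\tfrac{7}{24}\lambda^2+O(\lambda^3),
\]
which is positive for small $\lambda$. Thus Proposition~\ref{prop:order} cannot be extended from the reverse order to all orders, and the factor nine in Proposition~\ref{prop:near} cannot be replaced by one.

\section{Conclusion}\label{sec:conclusion}

When tasks keep their size, the position of the slow stage affects timeliness. For i.i.d.\ sizes independent of the generation times, a slowest-first line is stochastically fresher than its reverse, which settles the order of two stages. In the Poisson setting, the wrong order costs a factor of at most $L^2$, and this is sharp when the slowest stage is unique. The slowest-first order is always within a factor of nine of the best. We do not claim that nine is the smallest such constant. Its best value remains open, as does the ordering question when generation depends on feedback.

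\appendices

\section{Strictness in Proposition~\ref{prop:order}}\label{app:strict}

Write $f=f_\dn$. Condition on $X$ and $(t_k)$. Apply Lemma~\ref{lem:promo} to $(D_{N-1},\dots,D_0)$ with $G_1=\{x:Ax\le z-X\}$ and $G_{k+1}=\{w:f(w)\le z+t_k\}$, and let $N\to\infty$. By \eqref{eq:star} and the subadditivity of $f$,
\begin{equation}\label{eq:gap}
P(\Delta_\dn\le z)-P(\Delta_\up\le z)\ge P(Q_z\cap Q),
\end{equation}
where
\[
\begin{aligned}
Q_z={}&\{AD_1\le z-X<AD_0\}\\
&\cap\{f(D_1,D_0)\le z+t_1<f(D_0,D_1)\},\\
Q={}&\{f(D_k,\dots,D_2)\le t_k-t_1\text{ for all }k\ge2\}.
\end{aligned}
\]
The events $Q_z$ and $Q$ are independent.

The variable $\sup_{k\ge2}[f(D_k,\dots,D_2)-(t_k-t_2)]$ has the law of the stationary system time of the reversed line. It is almost surely finite, by \eqref{eq:B1} and the bound on $\E[W_c]$ in the proof of Proposition~\ref{prop:price}. It is also independent of the unbounded variable $t_2-t_1$. Hence $P(Q)>0$.

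Since $D$ is not constant, $P(D_1<D_0)>0$. Condition on $D_1=x<y=D_0$. Then $f(y,x)\ge Ay+a_1x$, whereas
\[
f(x,y)=\max_m\Big[Ay+a_mx-(y-x)\sum_{j>m}a_j\Big].
\]
Because $a_K<a_1$, we get $Ay\le f(x,y)<f(y,x)$. For every $z\in(Ax,Ay)$, the event $Q_z$ thus requires $X$ and $t_1$ to lie in two subintervals of $[0,\infty)$ of positive length. It has positive conditional probability. By Fubini's theorem, $\int_0^\infty P(Q_z)\,dz>0$.

Now integrate \eqref{eq:gap} against $dz$ and against $\sigma^2\kappa e^{-\kappa z}dz$. The mean ages are finite by \eqref{eq:price}, whose proof does not use Proposition~\ref{prop:order}. We obtain $\bar\Delta_\dn<\bar\Delta_\up$ and $\bar V_\dn<\bar V_\up$.

\section{Proof of Lemma~\ref{lem:det}}\label{app:det}

\emph{(i)} Take an optimal path. Task $i$ covers an interval of stages, and the neighbor that is at least as large covers one endpoint $m$ of this interval. Give the other stages of the interval to that neighbor and delete task $i$. The result is a path for the shorter word, and its weight has fallen by at most $a_mw_i\le a_{\max}w_i$.

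\emph{(ii)} Splitting a path according to the newest task that covers stage~1 gives the stated formula with the maximum over all $j$. Given $j$, let $w_{j'}$ be a largest entry of $(w_1,\dots,w_j)$, so that $j'$ is a record. By (i), and since $w_j\le w_{j'}$,
\[
\begin{split}
f_{a'}(w_1,\dots,w_j)&\le f_{a'}(w_1,\dots,w_{j'})+a_1\sum_{i=j'+1}^jw_i\\
&\le f_{a'}(w_1,\dots,w_{j'})+a_1\sum_{i=j'}^{j-1}w_i .
\end{split}
\]
So the term with index $j'$ is at least the term with index $j$.

\emph{(iii)} We use induction on $K$, the case $K=1$ being trivial. Let $a'=(a_2,\dots,a_K)$, and let $a''$ be its slowest-first rearrangement.

Suppose first that $a_1=a_{\max}$. The sorted line is then $(a_1,a'')$. Apply (ii) to both lines, and apply the induction hypothesis to $(w_1,\dots,w_j)$ for each record $j$.

Suppose next that $a_1<a_{\max}$. In the sorted line, the stage with coefficient $a_1$ has a neighbor whose coefficient is at least $a_1$. Repeat the argument of (i) with tasks and stages exchanged, handing the tasks that cover this stage to that neighbor. Since $w_k$ is a largest entry, the loss is at most $a_1w_k$. Therefore
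\[
f_\dn(w)\le f_{a''}(w)+a_1w_k\le f_{a'}(w)+a_1w_k\le f_a(w).
\]
The last inequality uses the paths in which only task $k$ covers stage~1.

\section{Proof of Lemma~\ref{lem:light}}\label{app:light}

Let $Y_k=f_a(D_0,\dots,D_k)-AD_0$. By subadditivity, $0\le Y_k\le A(D_1+\dots+D_k)$. By \eqref{eq:star},
\[
\Delta_a=X+AD_0+\sup_{k\ge1}(Y_k-X-t_k)^+ .
\]
The variable $X+t_k$ is independent of $Y_k$ and has density $\lambda^{k+1}s^ke^{-\lambda s}/k!$. The term $k=1$ thus has mean $\lambda^2\E[Y^3]/6+O(\lambda^3)$. For $k\ge2$, the mean is at most
\[
\lambda^{k+1}\frac{\E[Y_k^{k+2}]}{(k+2)!}\le\lambda^{k+1}(A/\theta)^{k+2}\big(\E[e^{\theta D}]\big)^k .
\]
These bounds sum to $O(\lambda^3)$. The supremum lies between the first term and the sum of all terms, which proves the lemma.

\end{document}
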